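# An Order-Free Privacy Plateau for Differentially Private SGD with Bounded Domain and Non-Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang, Zhang, He, Wu and Xing showed that, for smooth non-convex losses, the last iterate of differentially private SGD with gradient clipping and projection (DPSGD-DC) has a Rényi privacy loss that stays bounded in time. Their ceiling, like the sharper one of Chien and Li, is proportional to the Rényi order $\alpha$. We prove that, apart from a logarithm bounded uniformly in $\alpha$, the order needs to multiply only the cost of a single iteration. The bound is dimension-free and allows mini-batches. We further show that (i) over a wide range of parameters, the worst-case loss first grows linearly in the number of iterations, then as its square root, and then stops, with the last two phases independent of $\alpha$; (ii) smooth losses attain all three phases up to universal constants; and (iii) with one dimension-dependent term, the time-uniform guarantee extends to pure differential privacy.

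## 1 Introduction

Differentially private SGD (Abadi et al. 2016) is usually accounted for by composition, which charges for every iterate even if only the last is released. Privacy amplification by iteration (Feldman et al. 2018) exploits the secrecy of the other iterates. With it, Altschuler and Talwar (2022) proved that the Rényi differential privacy (RDP) loss reaches a plateau for smooth convex losses on a bounded domain.

Chien and Li (2025) removed convexity and expressed their bound as an optimization problem. Liang et al. (2025) gave the closed form

$$
\varepsilon=\mathcal O\left(\alpha\min\left\{\frac{C^2T}{nb\sigma^2},\ \frac{(1+\eta L)^2D^2}{\eta^2\sigma^2}\right\}\right) \tag{1}
$$

for $L$-smooth losses. Here $n$ is the dataset size, $b$ the batch size, $T$ the number of iterations, $\eta$ the step size, $C$ the clipping threshold, $\sigma$ the noise scale and $D$ the radius of the domain.

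These analyses shift the noise until two trajectories meet. A Gaussian shift has divergence proportional to $\alpha$, so the whole plateau inherits this factor. We show that the factor is an artifact of the method. Table 1 compares the results.

**Table 1.** Orders of the privacy bounds as $T\to\infty$, for $b=n$, $\eta L\le1$ and $D/(\eta\sigma)\ge\max\{1,s\}$. Here $s=2C/(n\sigma)$, $R\asymp D/(\eta\sigma)$, $\Lambda\asymp\min\{LD,C\}D/(\eta\sigma^2)=\mathcal O(\eta LR^2)$ and $G_\infty=\min\{\Lambda,sR\sqrt\Lambda e^{3\Lambda/2}\}$. The third row evaluates the optimization problem in the full-batch theorem of Chien and Li.

| Reference | Losses | Guarantee |
|---|---|---|
| Altschuler and Talwar (2022) | convex, smooth, Lipschitz | $\alpha sR$ |
| Liang et al. (2025) | smooth | $\alpha R^2$ |
| Chien and Li (2025) | smooth | $\alpha(sR+\eta LR^2)$ |
| **Theorem 3.5** | smooth | $\alpha s^2+sR\log(2+\min\{\alpha,R\})+G_\infty$ |
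| **Theorem 3.7** ($\alpha=\infty$, dimension $d$) | smooth | $s(\sqrt d+C/\sigma)+sR\log(2+R)+G_\infty$ |

### 1.1 Contributions

- We prove an RDP bound in which the non-convex part of the plateau does not depend on $\alpha$. For fixed $\alpha$, the bound tends to zero with the sensitivity $s$, uniformly in $T$.
- We extend the bound to pure DP, for clipped non-convex mini-batch updates and every horizon.
- We construct smooth losses that match the RDP bound. In the full-batch regime of Theorem 3.9(a), the worst-case loss is

$$
\Theta\left(\min\left\{\frac{\alpha C^2T}{n^2\sigma^2},\ \ \frac{C}{n\sigma}\sqrt{\frac{CDT}{\eta\sigma^2}},\ \ \frac{CD}{\eta\sigma^2}\right\}\right).
$$

### 1.2 Other Related Works

Asoodeh and Diaz (2023) obtained convergent $(\epsilon,\delta)$ bounds without convexity from one-step contraction of the hockey-stick divergence. Kong and Ribero (2024) treated cyclic batches, and Bravo, Flores-Mella and Guzmán (2025) treated general moduli of continuity. Daeijavad and Asoodeh (2026) found the sharp exponential rate for the mixing time of non-convex projected Langevin Monte Carlo. On the negative side, Annamalai (2024) built a non-convex loss for which hiding the iterates gives no amplification.

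Gaussian mechanisms with bounded support were studied by Chen and Hale (2022) and Hu et al. (2024). Lin et al. (2025) obtain pure DP from DPSGD by randomized post-processing, whereas we leave the algorithm unchanged.

Our argument borrows two ideas. Lemma A.2 is the shifting argument of Feldman et al. and of Altschuler and Talwar. Lemma A.1 is a discrete analogue of the gradient estimate of Hamilton (1993), obtained from a Harnack inequality in the manner of Wang (1997). See Altschuler and Chewi (2023) for the link between such inequalities and Rényi divergence. We iterate these estimates across scales and change the dataset one scale at a time.

### 1.3 Organization

Section 2 fixes the setting, Section 3 states the results with proof sketches, and Section 4 concludes. The appendices contain the full proofs and the limitations.

## 2 Preliminaries

**Notations.** The letter $A$ denotes a universal constant that may change between occurrences. Constants in $\mathcal O,\Omega,\Theta$ are also universal. We write $\mu f=\int f\,d\mu$, and $Pf(x)=\int f(y)P(x,dy)$ for a Markov kernel $P$. The *range* of a positive function is
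$$\operatorname{ran}f=\log(\sup f/\inf f).$$

### 2.1 Rényi Differential Privacy (RDP)

Two datasets, each of size at least $n$, are *adjacent* if they differ by adding, removing or replacing one record.

**Definition 2.1** (Mironov 2017). For $\alpha>1$, let $\mathsf D_\alpha(\mu\|\nu)=\frac1{\alpha-1}\log\int(d\mu/d\nu)^\alpha d\nu$. A mechanism is *$(\alpha,\varepsilon)$-RDP* if its output laws on every ordered adjacent pair satisfy $\mathsf D_\alpha(\mu\|\mu')\le\varepsilon$. It is *$\epsilon$-DP* (pure DP) if they satisfy $\mu\le e^\epsilon\mu'$.

### 2.2 DPSGD with Double Clipping (DPSGD-DC)

Let $\mathcal K\subset\mathbb R^d$ be a closed convex subset of $\{\|\theta\|\le D\}$ containing $\theta_0=0$. Write $\Pi$ for the projection onto the domain and $\operatorname{clip}_C$ for the projection onto the centered ball of radius $C$. The algorithm iterates

$$
\theta_{t+1}=\Pi\Big(\theta_t-\frac\eta b\sum_{\xi\in\mathcal B_t}\operatorname{clip}_C\nabla l_\xi(\theta_t)-\eta\zeta_t\Big),\qquad\zeta_t\sim\mathcal N(0,\sigma^2I_d),
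$$

and releases $\theta_T$. The batches are independent uniform subsets of size $b\le n$.

## 3 Main Theoretical Results

**Assumption 3.1** ($L$-smoothness). Each $\nabla l_\xi$ is $L$-Lipschitz. In the upper bounds we also allow $L=\infty$, meaning that the gradients are only measurable.

We work throughout with $x=\theta/(\eta\sigma)$ and define

$$
c=\frac C\sigma,\quad r=\frac{2D}{\eta\sigma},\quad\omega=\frac{2\min\{LD,C\}}\sigma,\quad R=\max\{1,r+\omega\},\quad\Lambda=\omega R,\quad\Delta=\frac{2C}{b\sigma}.
$$

The update becomes $x_{t+1}=\Pi(\psi_{\mathcal B_t}(x_t)+Z_t)$, with $Z_t$ standard Gaussian, on a domain of diameter at most $r$. Since clipping is non-expansive, all $x,y$ in the domain satisfy

$$
\|\psi_{\mathcal B}(x)-x\|\le c,\qquad\|\psi_{\mathcal B}(x)-\psi_{\mathcal B}(y)\|\le\|x-y\|+\omega. \tag{2}
$$

### 3.1 Privacy Analysis of DPSGD

Let $P,P'$ be the one-step kernels for two adjacent datasets. We propagate a positive test function backwards from the output. The first lemma says how quickly it flattens.

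**Lemma 3.2** (Range halving). *Let $H>0$ and $\operatorname{ran}f\le H$. Then $\operatorname{ran}P^mf\le H/2$*

*(a) for $m=\lceil32R^2/H\rceil$, if $H\ge64\Lambda$;*

*(b) for some $1\le m\le AR^2e^{3\Lambda}$, if $H\le64(1+\Lambda)$.*

*Proof sketch.* Shifting and Hölder's inequality reduce the range to $2\sqrt{(r^2/m+m\omega^2)H}$, which gives (a). Contraction in total variation gives (b). See Appendix B.1. ∎

We measure the effect of one record in one of two modes:

- *Plain mode:* $s=2C/(b\sigma)$ and $\beta=0$.
- *Amplified mode*, available if $\Delta\le1$: $s=2C/(n\sigma)$ and $\beta=\Delta^2$.

In either mode, put

$$
\Phi(H,y)=y+\min\big\{\beta H,\ y\,e^{H/2-1/(16\Delta^2)}\big\},\qquad G_T=\min\Big\{\Lambda,\ s\sqrt{\Lambda\min\{T,R^2e^{3\Lambda}\}}\Big\}.
$$

In plain mode $\Phi(H,y)$ is simply $y$.

**Lemma 3.3** (Block replacement). *If $\operatorname{ran}f\le H$, then pointwise*
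$$|\log P^mf-\log P'^mf|\le A\,\Phi(H,s\sqrt{mH}).$$

*Proof sketch.* Interpolate between the datasets and tilt the path law by $f$. The tilt has relative entropy at most $H$, and the $m$ steps must share this budget. See Appendix B.2. ∎

**Proposition 3.4** (Test-function bound). *Let $H_*=\max\{1,sR,64\Lambda\}$ and*
$$\Psi(H)=s\sqrt H+sR\log\Big(2+\frac{\min\{H,R^2\}}{H_*}\Big)+G_T.$$
*If $\operatorname{ran}f\le H$, then $|\log P^Tf-\log P'^Tf|\le A\,\Phi(H,\Psi(H))$ pointwise.*

*Proof sketch.* Cut the run into blocks, starting from the end, so that each block halves the range. Then change the dataset block by block. See Appendix B.3. ∎

**Theorem 3.5** (RDP guarantee for DPSGD-DC). *Under Assumption 3.1, for all $T$, $d$ and $\alpha>1$, DPSGD-DC is $(\alpha,\varepsilon)$-RDP with*

$$
\varepsilon=\mathcal O\Big(\alpha s^2+sR\log\big(2+\min\{\alpha,\ \alpha s/\omega,\ R\}\big)+G_T\Big),
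$$

*where $s=2C/(b\sigma)$. There is a universal $c_0\in(0,1]$ such that, if $\alpha\Delta^2\le c_0$, the same bound holds with $s=2C/(n\sigma)$.*

*Proof sketch.* Apply Proposition 3.4 to the indicator of a level set of the privacy loss plus a small constant. This bounds the quantiles of the privacy loss, which we then integrate. See Appendix B.4. ∎

**Corollary 3.6** (Three phases). *If also $\alpha\le\omega/s$, then $\varepsilon=\mathcal O(sR+G_T)$, which does not involve $\alpha$. For $s=2C/(b\sigma)$ we may then take*

$$
\varepsilon=\mathcal O\big(\min\{\alpha s^2T,\ s\sqrt{\Lambda T},\ \Lambda\}\big). \tag{3}
$$

*Proof.* The logarithm is at most $\log3$, and $\alpha s^2\le s\omega\le sR$. For (3), take the minimum with the composition bound $\alpha s^2T/2$. Then use $sR\le\Lambda$ and $\min\{\alpha s^2T,sR\}\le\sqrt{\alpha s^3TR}\le s\sqrt{\Lambda T}$. ∎

**Theorem 3.7** (Pure DP guarantee for DPSGD-DC). *Let $\Gamma=\sqrt d+r+c$. Under Assumption 3.1, for all $T$, DPSGD-DC is $\epsilon$-DP with*
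$$\epsilon=\mathcal O\big(s\Gamma+sR\log(2+R)+G_T\big),$$
*where $s=2C/(b\sigma)$. If $\Gamma\Delta\le1/4$, the same bound holds with $s=2C/(n\sigma)$.*

*Proof sketch.* One projected Gaussian step reduces the range of any positive test function to at most $2\Gamma^2$. Proposition 3.4 handles the other steps. See Appendix B.5. ∎

**Remark 3.8.** Under the conditions of Table 1, the bound of Theorem 3.5 is at most a constant multiple of each of the two earlier non-convex plateaus, at every order. For $\alpha\le\omega/s$ it is smaller than the plateau of Chien and Li by a factor $\Omega(\alpha)$, and smaller than that of (1) by a factor $\Omega(\alpha/(\eta L))$.

Our subsampling gain needs a condition on $\alpha$ that (1) does not state. The proof of (1) uses convexity of $\mathsf D_\alpha$ in its second argument, so it treats only the ordering in which the larger dataset comes second. In the other ordering, an unprojected step with sampling rate $q$ can have divergence at least $\alpha\Delta^2/2-\frac{\alpha}{\alpha-1}\log\frac1q$. Our bounds cover both orderings.

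### 3.2 Tightness Analysis of DPSGD

**Theorem 3.9** (Lower bounds). *Let $b=n$, $s=2C/(n\sigma)$, $T\ge1$ and $\mathcal K=\{\|\theta\|\le D\}$. There is a universal constant $A_0$ such that the following holds.*

*(a) Suppose that*
$$C\le LD,\qquad\eta C\le D,\qquad n\ge A_0,\qquad A_0\log(2T)\le d\le\Lambda/A_0. \tag{4}$$
*Let $2\le\alpha\le n$ and $\alpha s\sqrt T\ge A_0$. If DPSGD-DC is $(\alpha,\varepsilon)$-RDP for all $L$-smooth losses, then*
$$\varepsilon=\Omega\big(\min\{\alpha s^2T,\ s\sqrt{\Lambda T},\ \Lambda\}\big).$$

*(b) For all parameter values, if DPSGD-DC is $\epsilon$-DP for all linear losses, then $\epsilon=\Omega(s\Gamma)$.*

*Proof sketch.* For (a), half of the records confine the iterate near a very long closed curve. The clipped gradients of a few other records push it steadily along the curve, so its final position reveals their presence. Part (b) uses a reflection argument. See Appendix C. ∎

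**Remark 3.10.** Under (4) we have $\omega/s=n$, so part (a) matches (3) up to universal constants. Theorem 3.7 is also tight under (4), except for the logarithm multiplying $sR$. Indeed, if $T\ge R/c$, part (a) with $\alpha=n$ gives $\epsilon=\Omega(G_T)$. If $T<R/c$, then $G_T=\mathcal O(sR)=\mathcal O(s\Gamma)$ and part (b) suffices.

## 4 Conclusions

On a bounded domain, the large Rényi orders of DPSGD-DC are much cheaper than shifted-divergence bounds suggest. The factor $\alpha$ applies to one iteration's worth of privacy loss, and the rest is bounded uniformly in both the order and the horizon. Between the composition phase and the plateau lies a phase of square-root growth, which smooth non-convex losses attain.

## Appendix A. Preliminaries

### A.1 Standard Facts

**(F1)** Suppose two processes have, given the past, Gaussian steps with identity covariance and means at distance at most $a$. Then any common post-processing of $m$ steps has $\mathsf D_\alpha\le\alpha ma^2/2$, in both directions (Mironov 2017). Shared independent randomness is allowed.

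**(F2)** The Bretagnolle–Huber inequality states that $\mathrm{TV}\le1-\frac12e^{-\mathrm{KL}}$.

**(F3)** Let $h\ge0$, $\mathbb Eh=1$ and $K=\mathbb E[h\log h]$. Then $\mathbb E(\sqrt h-1)^2\le K$. Moreover, by the Donsker–Varadhan inequality, $\lambda\mathbb E[(h-1)X]\le K+\log\mathbb Ee^{\lambda(X-\mathbb EX)}$ for every real $\lambda$.

**(F4)** If $F$ is $M$-Lipschitz and $Z$ is standard Gaussian, then $\log\mathbb Ee^{\lambda(F(Z)-\mathbb EF(Z))}\le\lambda^2M^2/2$.

**(F5)** By Hölder's inequality, $\mu f\le(e^{\mathsf D_\alpha(\mu\|\nu)}\nu f)^{1-1/\alpha}$ whenever $0\le f\le1$.

### A.2 Lemmas for Privacy Analysis

**Lemma A.1.** *If $\mathsf D_\alpha(\mu\|\nu)\le\alpha\rho$ for all $\alpha>1$ and $\operatorname{ran}f\le H$, then $\log\mu f-\log\nu f\le2\sqrt{\rho H}$.*

*Proof.* Scale $f$ so that $e^{-H}\le f\le1$. By (F5), the difference is at most $(\alpha-1)\rho+H/\alpha$. Take $\alpha=1+\sqrt{H/\rho}$. The cases $H=0$ and $\rho=0$ are trivial. ∎

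**Lemma A.2.** *For all $x,y$ in the domain, $\mathsf D_\alpha(P^m(x,\cdot)\|P^m(y,\cdot))\le\alpha\rho_m$, where $\rho_m=r^2/m+m\omega^2$.*

*Proof.* Run $x_t$ from $x$. With the same batches and noise, put $y_0=y$ and
$$y_{t+1}=\Pi(\psi_{\mathcal B_t}(y_t)+a_t+Z_t),\qquad a_t=\operatorname{clip}_{r/m+\omega}\big(\psi_{\mathcal B_t}(x_t)-\psi_{\mathcal B_t}(y_t)\big).$$
By (2), $\|x_{t+1}-y_{t+1}\|\le(\|x_t-y_t\|-r/m)_+$, so $y_m=x_m$. Given the batches, $a_t$ is recursively a function of $(Z_i+a_i)_{i<t}$. Thus (F1) bounds the divergence by $\alpha m(r/m+\omega)^2/2\le\alpha\rho_m$. ∎

## Appendix B. Proofs for Privacy Analysis

### B.1 Proof of Lemma 3.2

Note that $\omega^2\le\Lambda\le R^2$.

(a) We have $r^2/m\le H/32$ and $m\omega^2\le\Lambda+32\Lambda^2/H\le H/32$. So $\rho_m\le H/16$, and Lemmas A.1 and A.2 give $\operatorname{ran}P^mf\le H/2$.

(b) For $m_0=\lceil R^2/(1+\Lambda)\rceil$ we have $\rho_{m_0}\le1+3\Lambda$. Let $\alpha\downarrow1$ in Lemma A.2 and apply (F2). This shows that $P^{m_0}$ multiplies $\sup f-\inf f$ by at most $1-\frac12e^{-1-3\Lambda}$. It does not decrease $\inf f$.

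After $k=\lceil(2+H)e^{1+3\Lambda}\rceil$ such blocks, the quantity $\sup/\inf-1$ is therefore at most
$$e^{-1-H/2}(e^H-1)\le e^{H/2}-1.$$
Finally, $km_0\le A(1+\Lambda+R^2)e^{3\Lambda}\le AR^2e^{3\Lambda}$. ∎

### B.2 Proof of Lemma 3.3

The claim is symmetric in the datasets, and a replacement is an addition followed by a removal. So assume $\mathcal D'=\mathcal D\cup\{\xi_*\}$, and let $q=b/|\mathcal D'|\le b/n$.

Let $U$ consist of a uniform batch $\mathcal B$ of $\mathcal D$ and a uniform member of it. Replacing that member by $\xi_*$ with probability $q$ gives a uniform batch of $\mathcal D'$. Hence both updates have the form $\Pi(\psi_{\mathcal B}(x)+Y)$, where given $(x,U)$,

$$
Y\sim\nu_u:=(1-q)\mathcal N(0,I)+q\,\mathcal N(uv,I),\qquad v=v(x,U),\quad\|v\|\le\Delta. \tag{5}
$$

Here $u=0$ gives $P$ and $u=1$ gives $P'$.

In plain mode, treat the replacement coins as shared randomness. Then (F1) and Lemma A.1 give the bound $\Delta\sqrt{2mH}$. It remains to treat amplified mode, where $\Delta\le1$ and $q\Delta\le s$.

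**One step.** Fix $u\in[0,1]$ and $v\ne0$, and take expectations under $\nu_u$. The score $S=\partial_u\log\nu_u(Y)$ has mean zero and equals
$$S=\frac{q\mathcal L}{1-q+q\mathcal L}\langle v,Y-uv\rangle,\qquad\mathcal L=e^{u\langle v,Y\rangle-u^2\|v\|^2/2}.$$
Let $z=1+|\langle v,Y\rangle|/\|v\|$, which is stochastically dominated by $2+|\mathcal N(0,1)|$. Then
$$|S|\le\Delta z\min\{1,qe^{\Delta z}\}.$$
Split $S$ into $S_1=S\mathbf 1\{z\le1/\Delta\}$ and $S_2=S-S_1$.

Since $|S_1|\le esz$, the variable $S_1$ is sub-Gaussian:
$$\log\mathbb Ee^{\lambda(S_1-\mathbb ES_1)}\le A\lambda^2s^2\qquad\text{for all }\lambda.$$
Since $|S_2|\le sze^z$, we have $\mathbb E[S_2^2e^{z^2/8}]\le As^2$, and in particular $\mathbb ES_2^2\le As^2e^{-1/(8\Delta^2)}$. Also $|S_2|\le\Delta^2z^2$. The inequality $e^x\le1+x+x^2e^{|x|}/2$ therefore yields
$$\log\mathbb Ee^{\lambda(S_2-\mathbb ES_2)}\le A\lambda^2s^2\qquad\text{for }|\lambda|\le1/(8\Delta^2).$$

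Let $h\le e^H$ be a probability density relative to $\nu_u$, with $K=\mathbb E[h\log h]$. Optimizing $\lambda$ in (F3) gives
$$|\mathbb E(h-1)S_1|\le As\sqrt K,\qquad|\mathbb E(h-1)S_2|\le A(s\sqrt K+\Delta^2K).$$
Writing $h-1=(\sqrt h-1)(\sqrt h+1)$ and using Cauchy–Schwarz also gives $|\mathbb E(h-1)S_2|\le2e^{H/2}\sqrt{K\,\mathbb ES_2^2}$. Altogether,

$$
|\mathbb E[hS]|\le As\sqrt K+A\min\big\{\Delta^2K,\ s\sqrt K\,e^{H/2-1/(16\Delta^2)}\big\}. \tag{6}
$$

If $v=0$, then $S=0$ and (6) is trivial.

**The block.** Let $\mathbb P_u$ be the law of $(U_t,Y_t)_{t<m}$ when (5) is used at every step. The state $x_m$ is a function of this path that does not depend on $u$. Tilt the law by setting $d\tilde{\mathbb P}=f(x_m)\,d\mathbb P_u/\mathbb E_uf(x_m)$. Differentiating under the integral,
$$\partial_u\log\mathbb E_uf(x_m)=\tilde{\mathbb E}\sum_{t<m}S^{(t)},$$
where $S^{(t)}$ is the score of step $t$.

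Under $\tilde{\mathbb P}$, given the past and $U_t$, the variable $Y_t$ has a density $h_t$ relative to $\nu_u$. It is a ratio of two conditional expectations of $f(x_m)$, so $h_t\le e^H$. By the chain rule, the conditional relative entropies $K_t$ satisfy
$$\tilde{\mathbb E}\sum_tK_t\le\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P_u)\le H,$$
and hence $\tilde{\mathbb E}\sum_t\sqrt{K_t}\le\sqrt{mH}$. Sum (6) over $t$ and integrate over $u\in[0,1]$. ∎

### B.3 Proof of Proposition 3.4

Put $H_j=2^{-j}H$, and let $J$ be the first index with $H_J\le H_*$. Let $m_j$ be a halving time for the range $H_j$, taken from Lemma 3.2(a) when $j<J$. Define
$$t_0=0,\quad t_{j+1}=\min\{T,t_j+m_j\},\qquad f_j=P^{t_j}f,\qquad g_j=P'^{\,T-t_j}f_j.$$
Then $g_0=P'^Tf$, and $g_j=P^Tf$ once $t_j=T$. As long as $t_j<T$, we have $\operatorname{ran}f_j\le H_j$.

Markov kernels preserve pointwise bounds on ratios, so Lemma 3.3 gives
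$$|\log g_{j+1}-\log g_j|\le A\Phi(H_j,y_j),\qquad y_j=s\sqrt{\min\{m_j,T\}H_j}.$$
Since $\sum_j\Phi(H_j,y_j)\le2\Phi(H,\sum_jy_j)$, it suffices to add up the $y_j$.

**Blocks $j<J$.** If $H_j\ge32R^2$, then $m_j=1$. These blocks contribute at most $4s\sqrt H$ in total. Every other block has $y_j\le8sR$, and there are at most $A\log(2+\min\{H,R^2\}/H_*)$ of them.

**The remainder.** If $t_J<T$, we have two options.

1. Stop. Both $g_J$ and $P^Tf$ are averages of $f_J$, so their logarithms differ by at most $H_*$.
2. If $H_*\le64(1+\Lambda)$, continue with the blocks of Lemma 3.2(b). Then $\sum_{j\ge J}y_j\le As\sqrt{H_*\min\{T,R^2e^{3\Lambda}\}}$.

If $H_*=sR$, the first option costs $sR$. If $H_*=1$, then $\Lambda\le1/64$ and the second costs at most $AsR$. If $H_*=64\Lambda$, the cheaper option costs at most $AG_T$. In every case the total is at most $A\Psi(H)$. ∎

### B.4 Proof of Theorem 3.5

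In both modes $\alpha\beta\le c_0$.

**Step 1: simplifying $\Psi$.** Define
$$e_0=sR\log(2+\min\{\alpha,\alpha s/\omega,R\})+G_T,\qquad y=\max\Big\{1,\frac{\alpha sR}{H_*}\Big\},\qquad a=s+\frac{sR}{\sqrt{yH_*}}.$$
Then $y\le\max\{1,\min\{\alpha,\alpha s/\omega\}\}$. The logarithm in $\Psi$ is at most $\log(2+R^2)$. Since $\log(1+x)\le\sqrt x$, it is also at most $\log(2y)+\sqrt{H/(yH_*)}$. Consequently

$$
\Psi(H)\le Ae_0+a\sqrt H,\qquad a\le3e_0,\qquad\alpha a^2\le2\alpha s^2+2sR. \tag{7}
$$

**Step 2: quantiles of the privacy loss.** Let $\mu,\mu'$ be the two output laws, in either order. They are equivalent, being projections of laws with positive densities. Let $t(u)$, $0<u<1$, be the non-increasing rearrangement of $(\log d\mu/d\mu')_+$ under $\mu$, and put $\ell=\log(2/u)$.

Fix $u$ with $t=t(u)>0$, and let $F=\{\log d\mu/d\mu'\ge t\}$. Then $p:=\mu(F)\ge u$ and $\mu'(F)\le e^{-t}p$. The function $f=\mathbf 1_F+pe^{-t}$ has range at most $t+\ell$, and
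$$\mu f/\mu'f\ge(1+e^t)/2\ge e^{t/2}.$$
Proposition 3.4 gives $t\le A(e_0+a\sqrt{t+\ell}+\beta(t+\ell))$. For small $c_0$ this rearranges to

$$
t\le A_1(e_0+a^2+a\sqrt\ell)+A_1\beta\ell \tag{8}
$$

with $A_1$ universal.

Let $X=\big(t-A_1(e_0+a^2+a\sqrt\ell)\big)_+$, so that $X\le A_1\beta\ell$. We claim that also

$$
X\le Ae_0\,\ell^{3/2}u^{-1/2}. \tag{9}
$$

This is clear if $e_0\ge1$. If $e_0<1$, then (7) and (8) give $\max\{t,1\}\le A\ell$. The function $f=\mathbf 1_F+p$ has range at most $\ell$, and
$$\mu f/\mu'f\ge2/(1+e^{-t})\ge e^{\min\{t,1\}/3}.$$
Proposition 3.4 now gives $\min\{t,1\}\le A\Psi(\ell)e^{\ell/2}\le Ae_0\sqrt\ell\,u^{-1/2}$. Multiplying the two estimates proves (9), since $X\le t$.

**Step 3: integration.** Let $\lambda=\alpha-1$. By Cauchy–Schwarz,
$$e^{\lambda\mathsf D_\alpha(\mu\|\mu')}\le\int_0^1e^{\lambda t}du\le e^{\lambda A_1(e_0+a^2)}\Big(\int_0^1e^{2\lambda A_1a\sqrt\ell}du\Big)^{1/2}\Big(\int_0^1e^{2\lambda X}du\Big)^{1/2}.$$
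For every $k\ge0$ we have $\log\int_0^1e^{k\sqrt\ell}du\le k^2/2+2k$. For $k\ge1$ this follows from $k\sqrt\ell\le(k^2+\ell)/2$. For $k<1$ it follows from Jensen's inequality and $\log\int_0^1e^{\sqrt\ell}du\le\frac12+\log2\sqrt2<2$.

Choose $c_0$ so small that also $2A_1c_0\le1/4$. Then $2\lambda X\le\ell/4$, and (9) gives
$$\int_0^1e^{2\lambda X}du\le1+2\lambda\int_0^1Xe^{\ell/4}du\le1+A\lambda e_0.$$
Hence $\mathsf D_\alpha(\mu\|\mu')\le A(e_0+a+\alpha a^2)$, and (7) completes the proof. ∎

### B.5 Proof of Theorem 3.7

It suffices to compare $P^Tf$ and $P'^Tf$ for positive Lipschitz $f$ on the domain, since such functions determine inequalities between measures.

Let $F=f\circ\Pi$, and let $m$ be a point within distance $c$ of the domain. We claim that

$$
\|\nabla_m\log\mathbb EF(m+Z)\|\le\Gamma. \tag{10}
$$

The gradient equals $\tilde{\mathbb E}Z$, where the tilde denotes tilting by $F(Y)$ and $Y=m+Z$.

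The field $N(y)=y-\Pi y$ is $1$-Lipschitz, so $\operatorname{div}N\le d$ almost everywhere. Since $\Pi(y+tN(y))=\Pi y$ for $t\ge-1$, we also have $\langle\nabla F,N\rangle=0$ almost everywhere. Gaussian integration by parts gives
$$\mathbb E[F(Y)\langle N(Y),Z\rangle]=\mathbb E[F(Y)\operatorname{div}N(Y)]\le d\,\mathbb EF(Y).$$
Now $Z=N(Y)+(\Pi Y-m)$ and $\|\Pi Y-m\|\le r+c$. Therefore $\tilde{\mathbb E}\|Z\|^2\le d+(r+c)\tilde{\mathbb E}\|Z\|$, which implies (10).

The admissible points $m$ form a convex set containing every $\psi_{\mathcal B}(x)$. Thus (2) and (10) give $\operatorname{ran}Pf\le\Gamma(r+\omega)\le2\Gamma^2$.

For the addition of a record, (5) and (10) give
$$1-q+qe^{-\Gamma\Delta}\le P'f/Pf\le1-q+qe^{\Gamma\Delta}.$$
So $|\log P'f-\log Pf|\le As\Gamma$ for every adjacent pair, both in plain mode and, if $\Gamma\Delta\le1/4$, in amplified mode. This compares $P'^Tf$ with $P'^{\,T-1}Pf$.

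Finally, apply Proposition 3.4 to $Pf$, with $T-1$ steps and $H=2\Gamma^2$. We have $\Phi(H,y)\le2y$ in both modes, because $H/2\le1/(16\Delta^2)$ in amplified mode. ∎

## Appendix C. Proofs for Tightness Analysis

### C.1 Proof of Theorem 3.9(a)

Put $\rho=r/8$, so that the rescaled domain is a ball of radius $4\rho$. By (4),
$$c\le4\rho,\qquad c/(4\rho)\le\eta L,\qquad16c\rho\le\Lambda\le32c\rho.$$
A rescaled loss $\tilde l$ corresponds to $l(\theta)=\eta\sigma^2\tilde l(\theta/(\eta\sigma))$, and its gradient is clipped at $c$. It is therefore enough to construct rescaled losses whose Hessians have norm at most $c/(4\rho)$.

We choose small universal constants $\epsilon_1$ and then $\epsilon_2$, and finally a large $A_0$. Constants written $A$ do not depend on these choices.

**Step 1: a long curve.** Write $\mathbb R^d=\mathbb C^m\times\mathbb R^{d-2m}$ with $m=\lfloor(d-1)/2\rfloor$. Draw $\nu_1,\dots,\nu_m$ independently and uniformly from $\{1/T,2/T,\dots,1\}$. Then $\mathbb E\nu_j^2\ge1/3$. For $4\le|u|\le\pi T$,
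$$|\mathbb Ee^{i\nu_ju}|\le\frac1{T|\sin(u/2T)|}\le\frac\pi4<0.8.$$
Apply Hoeffding's inequality on a grid of spacing $0.1$ in $u$. Since $d\ge A_0\log(2T)$, some choice of the $\nu_j$ satisfies
$$\frac1m\sum_j\nu_j^2\ge\frac14,\qquad\frac1m\sum_j\cos(\nu_ju)\le0.95\quad(4\le|u|\le\pi T).$$

Let $U_t$ multiply the $j$th complex coordinate by $e^{i\nu_jt/\rho}$ and fix the real coordinates. Put $\gamma_0=\rho m^{-1/2}(1,\dots,1;0)$ and $\gamma(t)=U_t\gamma_0$. This curve has period $2\pi T\rho$, speed in $[1/2,1]$, and $\|\gamma^{(j)}\|\le\rho^{1-j}$. Using $1-\cos x\ge x^2/10$ for $|x|\le4$, we obtain
$$\|\gamma(t)-\gamma(t')\|\ge\tfrac15\min\{|t-t'|,\rho\}\qquad(|t-t'|\le\pi T\rho).$$
Translate coordinates so that the domain's center, which is the initial point, is $\gamma_0$. The curve then lies within $2\rho$ of the center.

Suppose $x$ is at distance less than $\rho/100$ from both $\gamma(t)$ and $\gamma(t')$. Then $t$ and $t'$ are within $\rho/10$ modulo the period. Between them, $\frac12\|x-\gamma(\cdot)\|^2$ has second derivative at least $1/4-0.11>1/8$. So every $x$ in the open tube of radius $\rho/100$ has a unique nearest point $\gamma(\tau(x))$. Define
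$$W(x)=U_{-\tau(x)}x-\gamma_0\ \in\ \mathcal W:=\gamma'(0)^\perp.$$
Differentiating $\langle x-\gamma(\tau),\gamma'(\tau)\rangle=0$ implicitly gives, in operator norm,

$$
\|\nabla^j\tau\|,\ \|\nabla^jW\|\le A\rho^{1-j}\qquad(j=1,2,3). \tag{11}
$$

Near $\gamma_0$ we use the real branch of $\tau$ that vanishes at $\gamma_0$. For $w\in\mathcal W$ with $\|w\|<\rho/100$, we have $\tau(\gamma_0+w)=0$ and $W(\gamma_0+w)=w$. On the curve, $\nabla\tau=\gamma'/\|\gamma'\|^2$ has norm in $[1,2]$.

**Step 2: the losses.** Let $\varphi$ be a fixed smooth function of $\|W\|^2/\rho^2$ that equals $1$ for $\|W\|\le\rho/400$ and $0$ for $\|W\|\ge\rho/200$. Extend it by zero outside the tube. Let $\mathbf e$ be the last basis vector, $y=\langle x,\mathbf e\rangle$, $\kappa=\epsilon_1c/\rho$ and $\vartheta_j=\tau/\rho+j\pi/2$. Define
$$l_0=\frac{\kappa n}{2\lceil n/2\rceil}\varphi\|W\|^2,\qquad l_j=c\big[(1+\epsilon_1)y+\epsilon_1\varphi\,(\rho\sin\vartheta_j-y\cos\vartheta_j)\big]\quad(1\le j\le4).$$
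By (11), these losses have Hessian norm at most $A\epsilon_1c/\rho$ on all of $\mathbb R^d$, and $\|\nabla l_0\|\le A\epsilon_1c$. For small $\epsilon_1$ they are admissible, $\nabla l_0$ is never clipped, and $\kappa\le1$.

Let $V=\frac1{4c}\sum_{j=1}^4\operatorname{clip}_c\nabla l_j$. This field has norm at most $1$ and is $(1/\rho)$-Lipschitz. On the curve,
$$\nabla l_j/c=(1+\epsilon_1-\epsilon_1\cos\vartheta_j)\,\mathbf e+\epsilon_1\cos\vartheta_j\nabla\tau.$$
The two terms are orthogonal and the norm is at least $1$, so clipping normalizes this vector. Since $\sum_j\cos\vartheta_j=0$ and $\sum_j\cos^2\vartheta_j=2$, for small $\epsilon_1$ we get

$$
\langle V,\nabla\tau\rangle=\|\nabla\tau\|^2\big(\epsilon_1^2/2+\mathcal O(\epsilon_1^3)\big)\ge2p\quad\text{on the curve},\qquad p:=\epsilon_1^2/8. \tag{12}
$$

The dataset $\mathcal D_k$ has $n$ records: $\lceil n/2\rceil$ copies of $l_0$, $k$ copies of each of $l_1,\dots,l_4$, and zero losses otherwise. Put $a=4kc/n=2ks$ and assume

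$$
a\le\epsilon_1\epsilon_2c/4=\epsilon_2\kappa\rho/4,\qquad\epsilon_2\le1/400. \tag{13}
$$

Within $\epsilon_2\rho$ of the curve, the update before projection is
$$x\mapsto\gamma(\tau(x))+(1-\kappa)\big(x-\gamma(\tau(x))\big)-aV(x)+Z.$$

**Step 3: confinement.** Let $\varrho_t$ be the distance from $x_t$ to the curve. Projection onto the domain does not increase this distance. So if $\varrho_t\le\epsilon_2\rho$, then $\varrho_{t+1}\le\|u+Z_t\|$, where $u$ is determined by $x_t$ and
$$\|u\|^2\le((1-\kappa)\varrho_t+a)^2\le(1-\kappa)\varrho_t^2+a^2/\kappa.$$
A Gaussian integral gives
$$\mathbb Ee^{\kappa\|u+Z\|^2/4}=(1-\kappa/2)^{-d/2}e^{\kappa\|u\|^2/(4-2\kappa)}\le e^{\kappa d/2+a^2/2}\big(e^{\kappa\varrho_t^2/4}\big)^{1-\kappa/2}.$$
By Jensen's inequality and induction,
$$\mathbb E\big[e^{\kappa\varrho_t^2/4}\,\mathbf 1\{\varrho_0,\dots,\varrho_{t-1}\le\epsilon_2\rho\}\big]\le e^{d+a^2/\kappa}.$$

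Let $\mathcal G$ be the event that every $\varrho_t$ and every $\|Z_t\|$ in the run is at most $\epsilon_2\rho$. Markov's inequality, (13) and $\mathbb Ee^{\|Z\|^2/4}=2^{d/2}$ give

$$
\Pr(\mathcal G^c)\le2T\exp(d-\epsilon_2^2\kappa\rho^2/8)\le\exp(-\epsilon_1\epsilon_2^2\Lambda/512). \tag{14}
$$

The last step uses $\kappa\rho^2\ge\epsilon_1\Lambda/32$ and (4) with $A_0$ large.

**Step 4: correcting for the bending of the curve.** Noise alone can give $\tau$ a small drift, which we remove with a standard martingale corrector. Put $\bar Z=\operatorname{clip}_{\epsilon_2\rho}Z$ and $\bar W=\operatorname{clip}_{\epsilon_2\rho}\circ W$. For $w\in\mathcal W$ with $\|w\|\le\epsilon_2\rho$, define
$$X_w=\gamma_0+(1-\kappa)w+\bar Z,\qquad g(w)=\mathbb E\tau(X_w),\qquad Q\phi(w)=\mathbb E\phi(\bar W(X_w)).$$

Let $h\in\mathcal W$ be a unit vector. At the point $\gamma_0+(1-\kappa)w$ we have $\nabla W\,h=h$ and $\langle\nabla\tau,h\rangle=0$. Expand both quantities around this point, using (11), $\mathbb E\bar Z=0$, $\mathbb E\|\bar Z\|^2\le d$ and $\|\bar Z\|\le\rho$. This gives
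$$\mathbb E\|\nabla W(X_w)h\|^2\le1+Ad/\rho^2,\qquad|\mathbb E\langle\nabla\tau(X_w),h\rangle|\le Ad/\rho^2.$$
So $g$ is $(Ad/\rho^2)$-Lipschitz. Also $d/(\kappa\rho^2)\le32/(\epsilon_1A_0)$, so for large $A_0$ the operator $Q$ multiplies Lipschitz constants by at most
$$(1-\kappa)(1+Ad/\rho^2)\le1-\kappa/2.$$
The functions $\chi_t=\sum_{j=0}^{T-t-1}Q^jg$ therefore have Lipschitz constant at most $Ad/(\kappa\rho^2)\le\epsilon_2$. They satisfy $\chi_T=0$ and $\chi_t=g+Q\chi_{t+1}$.

Complex conjugation fixes $\gamma_0$, preserves the law of $\bar Z$, commutes with $\bar W$ and changes the sign of $\tau$. Each $Q^jg$ is thus odd under conjugation, so $\chi_0(0)=0$.

**Step 5: the final position.** Starting from $(\tau_0,w_0)=(0,0)$, define
$$v_t=U_{-\tau_t}V\big(U_{\tau_t}(\gamma_0+w_t)\big),\qquad Y_t=\gamma_0+(1-\kappa)w_t-av_t+U_{-\tau_t}\bar Z_t,$$
$$\tau_{t+1}=\tau_t+\tau(Y_t),\qquad w_{t+1}=\bar W(Y_t).$$
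Every $Y_t$ lies within $3\epsilon_2\rho$ of $\gamma_0$. On $\mathcal G$, induction gives $x_t=U_{\tau_t}(\gamma_0+w_t)$, because neither the projection nor the two truncations act.

The process $M_t=\tau_t+\chi_t(w_t)$ runs from $0$ to $\tau_T$. Its increment is $F_t(Y_t)-\chi_t(w_t)$, where $F_t=\tau+\chi_{t+1}\circ\bar W$. By Step 4 and rotation invariance of $\bar Z_t$, the conditional mean of $F_t(Y_t+av_t)$ is $\chi_t(w_t)$. By (11) and the Lipschitz bound on $\chi_{t+1}$,
$$\big|F_t(Y_t)-F_t(Y_t+av_t)+a\langle v_t,\nabla\tau(\gamma_0)\rangle\big|\le A\epsilon_2a.$$
By (12) and the Lipschitz bound on $V$, the inner product lies in $[2p-A\epsilon_2,\,2]$. For small $\epsilon_2$, each increment of $M_t$ thus has conditional mean in $[-3a,-pa]$.

Each increment is also an $A$-Lipschitz function of $Z_t$. By (F4), $\tau_T$ is the sum of a term in $[-3aT,-paT]$ and a centered sub-Gaussian variable with variance proxy $AT$. For $\mathcal D_0$ the first term is zero.

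Fix $k\ge1$ and the corresponding $a$. Let $E$ be the set of points in the tube with $\tau\in[-paT/2,paT/2]$ modulo the period. Since $4aT<\pi T\rho$, the interval $(-4aT,-paT/2)$ does not meet this window modulo the period. Together with (14), the output laws for $\mathcal D_0$ and $\mathcal D_k$ satisfy

$$
1-\mu_0(E),\ \ \mu_k(E)\ \le\ 3\exp\big(-c_1\min\{a^2T,\Lambda\}\big), \tag{15}
$$

where $c_1>0$ is universal and independent of $A_0$.

**Step 6: passing to adjacent datasets.** We finish with a group-privacy argument, as in Hardt and Talwar (2010). Set
$$B=\min\{\alpha^2s^2T,\Lambda\}\ge A_0^2/2,\qquad k=\Big\lceil\frac{\epsilon_1\epsilon_2}{32}\cdot\frac{\sqrt B}{s\sqrt T}\Big\rceil.$$
Since $\sqrt B/(s\sqrt T)\le\alpha\le n$ and $n\ge A_0$, we have $k\le\alpha$ and $k\le\epsilon_1\epsilon_2n/16$. So (13) holds. Also $a^2T\ge(\epsilon_1\epsilon_2/16)^2B$. For large $A_0$, (15) gives $-\log\mu_0(E)\le1$ and $-\log\mu_k(E)\ge c_2B$, with $c_2>0$ independent of $A_0$.

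The two datasets are joined by $8k$ alternating additions and removals. By (F5), one such move takes $h=-\log\mu(E)$ to at most $\frac\alpha{\alpha-1}h+\varepsilon$. As $(\frac\alpha{\alpha-1})^{8k}\le2^{16}$, we obtain
$$c_2B\le2^{16}(1+8k\varepsilon).$$
For large $A_0$ this yields
$$\varepsilon=\Omega(B/k)=\Omega\big(\min\{B,s\sqrt{BT}\}\big)=\Omega\big(\min\{\alpha s^2T,s\sqrt{\Lambda T},\Lambda\}\big).\qquad∎$$

### C.2 Proof of Theorem 3.9(b)

Let $\varrho=r/2$ be the rescaled radius and $\mathbf e_1$ the first basis vector. Datasets of $n$ identical linear losses produce the constant drifts $c\mathbf e_1$, $-c\mathbf e_1$ and $0$. Call their output laws $\mu_+$, $\mu_-$ and $\mu_0$. Under $\epsilon$-DP, every log-density ratio between them is at most $2n\epsilon$.

Let a bar denote reflection in $\mathbf e_1^\perp$, so that $\mu_-=\bar\mu_+$. Call a measure $\mu$ *tilted* if $\mu\ge e^{2cx_1}\bar\mu$ on $\{x_1\ge0\}$. The point mass at $0$ is tilted. Projection onto the ball preserves this property, because it commutes with reflection, keeps the sign of $x_1$ and does not increase $|x_1|$.

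Adding $c\mathbf e_1+Z$ also preserves it. Let $\phi$ be the standard Gaussian density and $\nu=e^{-cx_1}\mu$, so that $\nu\ge\bar\nu$ on $\{x_1\ge0\}$. The new density is $e^{cy_1-c^2/2}(\nu*\phi)(y)$, and for $y_1\ge0$,
$$(\nu*\phi)(y)-(\nu*\phi)(\bar y)=\int_{x_1>0}\big(\phi(y-x)-\phi(y-\bar x)\big)\,(\nu-\bar\nu)(dx)\ge0.$$
Hence, under the drift $c\mathbf e_1$, the density $\pi$ of the last point before projection is tilted.

The boundary parts of $\mu_\pm$ have continuous surface densities. At $\varrho\mathbf e_1$ these equal a common constant times $\int_\varrho^\infty t^{d-1}\pi(\pm t\mathbf e_1)\,dt$. Jensen's inequality gives
$$2n\epsilon\ge2c\,\mathbb Et\ge2c\varrho,$$
where $t$ has density proportional to $t^{d-1}\pi(-t\mathbf e_1)$ on $[\varrho,\infty)$.

This density is a mixture of densities proportional to $t^{d-1}e^{-(t+m)^2/2}$ with $|m|\le\varrho+c$. For each of them, integration by parts gives $d\le\mathbb E[t(t+m)]$. Each is log-concave on the positive half-line, so the standard moment comparison $\mathbb Et^2\le2(\mathbb Et)^2$ applies. Therefore $\mathbb Et\ge\sqrt{d/2}-\varrho-c$, for each component and hence for the mixture.

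Finally, if $c\ge\varrho$, the log-density ratio of $\mu_0$ to $\mu_+$ at the origin is at least $((c-\varrho)^2-\varrho^2)/2$. Combining the three estimates,
$$2n\epsilon\ge c\max\big\{2\varrho,\ \sqrt{2d}-2\varrho-2c,\ c/2-\varrho\big\}=\Omega(c\Gamma).\qquad∎$$

## Appendix D. Further Discussion and Limitations

The constants have not been optimized, and we report no experiments. The upper bounds concern batches of fixed size. The matching RDP lower bound concerns full batches under the hypotheses of Theorem 3.9(a). We do not claim tightness for $C\gg LD$ or in a fixed small dimension. We also do not know whether the logarithm in Theorem 3.7 is necessary, and the constant $3$ in $e^{3\Lambda}$ is unlikely to be optimal.
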